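# Identifiability of Sparse Latent Class Models Depends on the Link Function

Claude

*Autonomous unpublished manuscript*

Sparse latent class models (SLCMs) pass a sparse combination of attribute main effects and interactions through a link function. Existing conditions for generic identifiability are the same for all analytic links. We show that identifiability itself depends on the link, when the sparsity pattern is known and the class proportions are unrestricted. For every pattern, the identity link minimizes the dimension of the model among increasing analytic links, and the probit link maximizes it. Generic local identifiability under any such link therefore implies it under the probit link, for which we give a necessary and sufficient rank condition. We then construct tests made of $b$ subtests and completed by additive items that measure all attributes. Generic global identifiability requires exactly one such item under the probit link, $\lceil\log_2(b+1)\rceil$ under the logit and log links, and $b$ under the identity link. For one test with 29 items, the logistic is the only analytic distribution function with positive density, up to location and scale, for which generic identifiability fails.

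Key words: sparse latent class models, link function, generic identifiability.

## 1. Introduction

Cognitive diagnostic models (CDMs) explain $J$ binary item responses by $K$ binary attributes. In the sparse latent class model of Chen et al. (2015) and Chen, Culpepper, and Liang (2020), a subject with attribute profile $\alpha\in\{0,1\}^K$ answers item $j$ correctly with probability

$$\theta_{j,\alpha}=\Psi\Big(\sum_{S\subseteq\{1,\dots,K\}}\beta_{j,S}\prod_{k\in S}\alpha_k\Big).\tag{1}$$

A binary matrix $\Delta$ records which coefficients are active, so conjunctive and additive items can appear in one test.

Several choices of $\Psi$ are in use. With main effects only, the identity, log, and logit links give the additive CDM, the reduced reparameterized unified model, and its compensatory version (de la Torre 2011; Rupp et al. 2010). Chen et al. (2020) compute with the probit link, which permits Gibbs sampling by data augmentation.

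The link has played no part in identifiability conditions for these models. Chen et al. (2020, Theorem 1 and Remark 2) give conditions on $\Delta$ that suffice for every analytic link. Their proof finds a submodel in which items take only two values, and there the link is a reparameterization. This leaves a question open. Can the same $\Delta$ be generically identifiable under one link and not under another, and if so, is there a best link?

In this paper, we answer both parts for known $\Delta$. Theorem 1 shows that, for generic *local* identifiability, the probit link is always best and the identity link is always worst. Theorem 2 gives exact conditions for generic *global* identifiability in a family of tests, and they differ between the identity, logit, and probit links. Theorem 3 finds all links that fail on one member of the family. To our knowledge, these are the first examples of link dependence in the generic identifiability of an SLCM.

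Section 2 sets up the model. Section 3 reviews earlier work and orders the links. Section 4 presents the tests that separate them, and Sect. 5 discusses limitations. The remaining proofs are in the appendices.

## 2. Model and Link Functions

### 2.1. Model Setup

A *link* is a real analytic function $\Psi:I\to(0,1)$ on an open interval, with $\Psi'>0$. The identity, log, logit, and probit links are $x$, $e^x$, $e^x/(1+e^x)$, and the standard normal distribution function $\Phi(x)$.

The coefficient matrix $B=(\beta_{j,S})$ vanishes wherever the sparsity matrix $\Delta=(\delta_{j,S})$ does. Intercepts are always active, and $|\Delta|$ is the number of active coefficients. The class proportions $\pi_\alpha$ are positive and sum to one. The parameter space $\Omega_\Delta^\Psi$ consists of the pairs $(\pi,B)$ whose linear predictors all lie in $I$. It is convex and open, of dimension $2^K-1+|\Delta|$.

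Responses are independent given $\alpha$. Their distribution is $\pi^{\mathrm T}M$, where the *class-response matrix* $M$ has rows

$$M_\alpha=\bigotimes_{j=1}^J(\theta_{j,\alpha},\,1-\theta_{j,\alpha}).$$

The column space of $M$ is spanned by the functions $\alpha\mapsto\prod_{j\in T}\theta_{j,\alpha}$, where $T$ ranges over all sets of items.

### 2.2. From the $\Delta$-matrix to Cells

Two classes belong to the same *cell* of item $j$ if every active term of that item takes the same value on both. Let $\mathcal C$ be the disjoint union of the cells of all items. Each cell $c$ has a linear predictor $x_c$ and a response probability $\theta_c=\Psi(x_c)$.

The linear map $B\mapsto(x_c)$ is injective, and its image is a subspace $V\subseteq\mathbb R^{\mathcal C}$ of dimension $|\Delta|$. The forms $x_c$ have distinct nonzero 0–1 coefficient vectors, so

$$x_c^2\not\equiv x_{c'}^2\ \text{ on }V\qquad(c\ne c').\tag{2}$$

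A DINA item has one active term besides the intercept. It has two cells and two coefficients, so the link is immaterial. An additive item on $m$ attributes has $2^m$ cells and $m+1$ coefficients, and the link determines the constraints on its probabilities.

## 3. Identifiability

### 3.1. Identifiability Issue

**Definition 1.** A point of $\Omega_\Delta^\Psi$ is *identifiable* if every point of $\Omega_\Delta^\Psi$ with the same response distribution agrees with it up to a permutation of the classes. It is *locally identifiable* if no other point in some neighborhood has the same distribution. A property holds *generically* if it holds outside a set of measure zero.

Chen et al. (2020) also allow the competing parameter to have another sparsity pattern. Our negative results hold a fortiori under their definition. Our positive results assume that $\Delta$ is known.

Let $\rho_\Psi$ be the maximal rank of $M$. Let $d_\Psi$, the *dimension* of the model, be the maximal rank of the Jacobian of $(\pi,B)\mapsto\pi^{\mathrm T}M$. By analyticity, both maxima are attained generically. By the constant rank theorem, generic local identifiability is equivalent to $d_\Psi=2^K-1+|\Delta|$.

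### 3.2. Prior Work

Allman et al. (2009) derived generic identifiability of unrestricted latent class models from the theorem of Kruskal (1977). For restricted models, Xu (2017), Fang et al. (2019), Gu and Xu (2021), and Culpepper (2023) state conditions on the design or on the response probabilities. The conditions of Chen et al. (2020) ask for two disjoint blocks of $K$ items, each with a diagonal of active main effects, and a further active main effect for every attribute. Zhang et al. (2026) use a similar structure and also cover analytic links uniformly. Lin and Xu (2026) treat Boolean models, whose items take two values.

With a continuous latent distribution left unrestricted, Cui and Xu (2026) prove non-identifiability for all increasing analytic distribution functions. The closest precedent for link dependence that we know is in econometrics. In a two-period binary panel with fixed effects and bounded covariates, Chamberlain (2010) shows that identification is possible only for the logistic distribution. Theorem 3 singles out the same distribution, in the opposite role.

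### 3.3. Ordering of the Links

Treat $\pi\in\mathbb R^{2^K}$ and $\theta\in\mathbb R^{\mathcal C}$ as free variables in the polynomial map

$$F(\pi,\theta)=\sum_\alpha\pi_\alpha M_\alpha .$$

For $E\subseteq\mathcal C$, define two integers that do not involve the link:

- $r(E)$ is the rank, at generic $(\pi,\theta)$, of the Jacobian of $F$ with respect to $\pi$ and $\theta_E=(\theta_c)_{c\in E}$;
- $e(E)$ is the dimension of $V_E=\{x\in V:x_c=0\text{ for all }c\notin E\}$.

**Theorem 1.** *For every $\Delta$ and every link $\Psi$,*

$$d_{\rm identity}\le d_\Psi\le d_{\rm probit}=\min_{E\subseteq\mathcal C}\{r(E)+|\Delta|-e(E)\}-1,\tag{3}$$

$$\rho_{\rm identity}\le\rho_\Psi\le\rho_{\rm probit}=r(\emptyset).\tag{4}$$

*The log and logit links have the same $d$ and the same $\rho$.*

**Corollary 1.** *The probit model is generically locally identifiable if and only if*

$$r(E)\ge 2^K+e(E)\quad\text{for all }E\subseteq\mathcal C.$$

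*This condition is necessary under every link. Generic local identifiability under the identity link implies it under every link.*

The minimum in (3) can sometimes be evaluated explicitly. Call $\Delta$ *hierarchical* if $\delta_{j,S}=1$ implies $\delta_{j,S'}=1$ for all $S'\subseteq S$.

**Corollary 2.** *Suppose that $J>K$, that $\Delta$ is hierarchical, and that all $K$ main effects are active in every item. Then*

$$d_{\rm probit}=\min(2^K+|\Delta|,\,2^J)-1.$$

*Remark 1.* For these patterns, counting parameters decides generic local identifiability under the probit link, whichever interactions are present. Montúfar and Morton (2017) proved an analogous dimension statement for restricted Boltzmann machines, where the link is logit and $\pi$ is constrained. Corollary 2 is proved in Appendix C.

### 3.4. Proof of the Ordering

The map $F$ is linear in $\pi$, and its coordinates sum to $\sum_\alpha\pi_\alpha$. Hence $d_\Psi+1$ is the generic Jacobian rank of

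$$G_\Psi(\pi,x)=F(\pi,\Psi(x)),\qquad \pi\in\mathbb R^{2^K},\quad x\in V\cap I^{\mathcal C}.$$

In this form $d_\Psi$ and $\rho_\Psi$ make sense for any real analytic $\Psi$, whatever its range. They do not change when $I$ is replaced by a subinterval.

**Lemma 1.** *A Möbius transformation $\tilde\Psi=(p\Psi+q)/(p'\Psi+q')$, with $pq'\neq p'q$ and no pole on $I$, preserves $d$ and $\rho$.*

*Proof.* There is an invertible $2\times2$ matrix $L$ with $(\tilde\Psi,1-\tilde\Psi)=(p'\Psi+q')^{-1}(\Psi,1-\Psi)L$. Thus $\tilde M=D(x)ML^{\otimes J}$ for an invertible diagonal matrix $D(x)$, which is absorbed by the change of variables $\pi\mapsto D(x)\pi$. □

The probit link enters through the following analog of the theorem of Ax (1971) for the exponential function. Blázquez-Sanz et al. (2021) develop a general theory of such inequalities. Appendix A gives a direct proof by Ax's method.

**Lemma 2.** *Let $x_1,\dots,x_n$ and $w_1,\dots,w_l$ be holomorphic germs at a point of $\mathbb C^k$. Suppose that each $x_i$ is nonconstant and that $x_i^2\not\equiv x_j^2$ for $i\ne j$. If the Jacobian of $(x,w)$ has generic rank $\nu$, then*

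$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(x,w,\Phi(x_1),\dots,\Phi(x_n)\big)\ge n+\nu .$$

*Proof of Theorem 1.* The logit link is a Möbius transformation of the log link, so the last assertion follows from Lemma 1.

*Lower bounds.* Fix $x_0\in I$. For small $\varepsilon>0$, put

$$\Psi_\varepsilon(x)=\frac{\Psi(x_0+\varepsilon x)-\Psi(x_0)}{\varepsilon\Psi'(x_0)},\qquad 0<x<1.$$

Since intercepts are active, $x\mapsto x_0+\varepsilon x$ is a reparameterization of $V$. By Lemma 1, $\Psi_\varepsilon$ has the same $d$ and $\rho$ as $\Psi$. As $\varepsilon\to0$, it converges to the identity together with its derivative. A minor of $M$ or of the Jacobian that is nonzero for the identity link therefore stays nonzero for small $\varepsilon$.

*Upper bounds.* Clearly $\rho_\Psi\le r(\emptyset)$. The subspace $\mathbb R^{2^K}\oplus V_E$ has codimension $|\Delta|-e(E)$ in $\mathbb R^{2^K}\oplus V$. The differential of $G_\Psi$ maps it into the span of the derivatives of $F$ with respect to $(\pi,\theta_E)$. Hence

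$$d_\Psi+1\le r(E)+|\Delta|-e(E)\quad\text{for all }E.\tag{5}$$

*The probit link attains the bounds.* As $\Phi$ is entire, generic ranks can be computed over $\mathbb C$. By (2), Lemma 2 applies to the forms $x_c$ on the complexification of $V$, with $\nu=|\Delta|$. These forms generate a field of transcendence degree $|\Delta|$, so the functions $\Phi(x_c)$ are algebraically independent. A nonzero polynomial in $(\pi,\theta)$ therefore remains nonzero after the substitution $\theta=\Phi(x)$. In particular, $\rho_{\rm probit}=r(\emptyset)$.

Let $k=2^K+|\Delta|-(d_{\rm probit}+1)$. If $k=0$, then (5) is an equality for $E=\emptyset$. Otherwise choose a point $(\pi^0,x^0)$ at which

1. the Jacobian of $G_\Phi$ has maximal rank;
2. the numbers $(x_c^0)^2$ are distinct;
3. every rank $r(E)$ is attained at $(\pi^0,\Phi(x^0))$.

Each requirement holds generically, the third by the preceding paragraph. Near this point, the fiber of $G_\Phi$ is a complex manifold $Z$ of dimension $k$. Let $E$ be the set of cells for which $x_c$ is nonconstant on $Z$. Lemma 2, applied to germs on $Z$ with $w=\pi$, gives

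$$\operatorname{trdeg}\mathbb C(x_E,\pi,\theta_E)\ge|E|+k.$$

We now bound this degree from above. On $Z$, the vector $x-x^0$ lies in the complexification of $V_E$, so $\operatorname{trdeg}\mathbb C(x_E)\le e(E)$. The probabilities outside $E$ are constant on $Z$. Thus $(\pi,\theta_E)$ satisfies the polynomial equations $F=\text{constant}$, whose Jacobian has rank $r(E)$ at the chosen point. It follows that

$$\operatorname{trdeg}\mathbb C(\pi,\theta_E)\le2^K+|E|-r(E).$$

Combining the three bounds gives $k\le e(E)+2^K-r(E)$, which is the reverse of (5) for this $E$. □

## 4. Tests That Separate the Links

### 4.1. Identifiability Conditions

Let $t\ge2$, $m=2^t$, $1\le b\le m$, and $s\ge0$. Divide $K=bm$ attributes into $b$ blocks of size $m$. The pattern $\Delta(t,b,s)$ has three kinds of items.

- (T1) For each pair of attributes in the same block, there are two DINA items requiring that pair.
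- (T2) For each block, there are $t$ additive items on its $m$ attributes.
- (T3) There are $s$ *comprehensive* items, which are additive on all $K$ attributes.

The items (T1) and (T2) of one block form a *subtest*.

**Theorem 2.** *With $\Delta=\Delta(t,b,s)$ known, the model is generically identifiable*

*(a) under the identity link if and only if $s\ge b$;*

*(b) under the log or logit link if and only if $2^s\ge b+1$;*

*(c) under the probit link if and only if $2^s\ge(1+1/m)^b$.*

*When the relevant condition fails, no parameter is locally identifiable.*

*Example 1.* For $t=2$ and $b=3$, there are 12 attributes and 42 subtest items. The probit link needs one comprehensive item, the logit link two, and the identity link three. Whenever $m\ge2b$, the three numbers are $1$, $\lceil\log_2(b+1)\rceil$, and $b$.

For $\Delta(2,2,1)$, which has 8 attributes and 29 items, we can treat all links. The Schwarzian derivative of $\Psi$ is

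$$\mathcal S\Psi=\Psi'''/\Psi'-\tfrac32(\Psi''/\Psi')^2 .$$

**Theorem 3.** *With $\Delta=\Delta(2,2,1)$ known, the model is generically identifiable if and only if $\mathcal S\Psi$ is not constant. Among links that are distribution functions on $I=\mathbb R$, it fails exactly for the logistic location–scale family.*

The proof is in Appendix B. In particular, the probit, complementary log-log, and Cauchy links all identify this test.

**Corollary 3.** *For each $q\ge1$, there is a generically identifiable probit test with $K=8q$ that needs at least $q\log_2(25/24)$ additional items, of any patterns, to become locally identifiable anywhere under the logit link. The same holds in passing from the logit to the identity link, with $K=12q$ and $q\log_2(125/124)$ items.*

*Remark 2.* A cost linear in $K$ is the largest possible order. Adding $2K+1$ items that satisfy the conditions of Chen et al. (2020) makes any test generically identifiable under every link.

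*Remark 3.* All these results remain true if the active coefficients other than the intercepts are required to be positive, which makes the response probabilities monotone. This is an open condition, and the failures in this section arise from changing $\pi$ alone.

### 4.2. Proof of the Conditions

Write $\gamma\in\{0,1\}^m$ for a profile within a block. Let $A$ be the set of the $m+1$ profiles with at most one attribute.

**Lemma 3.** *For every link and generic $B$, the column space of the class-response matrix of subtest $i$, viewed as a space of functions of $\gamma$, is a hyperplane $U_i=\lambda_i^\perp$. The support of $\lambda_i$ is exactly $A$.*

*Proof.* A profile outside $A$ is determined by the pairs that it contains, and a profile in $A$ contains none. The products of the DINA probabilities therefore span exactly the functions that are constant on $A$. Hence $U_i$ consists of the functions whose restriction to $A$ lies in the span of the $2^t=m$ products of the additive probabilities.

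The set $A$ is affinely independent, so the additive probabilities on $A$ range over an open subset of $\mathbb R^{t(m+1)}$. Any $m$ of the corresponding $m+1$ rows are generically independent, because their determinant is nonzero when the probability vectors are the vertices of $[0,1]^t$. So there is one relation among these rows, and it involves all of them. □

**Proposition 1.** *For $\Delta(t,b,s)$ and any link, the model is generically identifiable if $\rho_\Psi=2^K$. Otherwise no parameter is locally identifiable.*

*Proof.* If $\rho_\Psi<2^K$, then for every $B$ there is $w\ne0$ with $w^{\mathrm T}M=0$. Its entries sum to zero because the rows of $M$ sum to one. Thus $\pi+\varepsilon w$ gives the same distribution as $\pi$.

For the first assertion, it suffices to show that a generic response distribution determines $B$. We use the following case of Kruskal's (1977) theorem. A decomposition $\sum_{h=1}^g u_h\otimes u_h'\otimes u_h''$ is the only one with $g$ terms, up to order and scaling, if the $u_h$ are independent, the $u'_h$ are independent, and the $u''_h$ are pairwise independent.

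The responses to one subtest follow a mixture over $g=2^m-m$ groups: the set $A$, and each single profile outside it. Within a group, the first copies of the DINA items, the second copies, and the additive items form three independent random vectors. The first two factors have rank $g$, as in Lemma 3.

The $g$ distributions in the third factor are generically distinct. Indeed, one additive item generically separates the profiles outside $A$. Its mean over $A$ also generically differs from its value at any other profile, as we see by taking equal positive main effects. Kruskal's theorem now shows that any competing parameter has the same three factors, up to a permutation of the groups.

Each DINA item takes one value on the $2^{m-2}$ groups containing its pair, and another on the remaining $g-2^{m-2}>2^{m-2}$ groups. The permutation must preserve each of these sets. Since the pairs determine the group, it is the identity. Hence the DINA coefficients are determined, and so are the additive probabilities outside $A$. The profiles with at least $m-1$ attributes lie outside $A$ and span $\mathbb R^m$ affinely. All subtest coefficients are therefore determined.

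Now let $\alpha$ have no block in $A$. Its indicator function lies in $U_1\otimes\dots\otimes U_b$. So there is a function $h$ of the subtest responses with $\mathbb E(h\mid\alpha')=1\{\alpha'=\alpha\}$, and $h$ depends only on the subtest coefficients. For the response $Y_\ell$ to a comprehensive item,

$$\mathbb E(hY_\ell)/\mathbb E(h)=\theta_{\ell,\alpha}.$$

These profiles span $\mathbb R^K$ affinely, so the remaining coefficients are determined. □

*Proof of Theorem 2.* Fix generic subtest coefficients, and number the comprehensive items $1,\dots,s$. By Proposition 1, we must decide when the column space

$$W=\sum_{T\subseteq\{1,\dots,s\}}\Big(\prod_{\ell\in T}\theta_\ell\Big)\cdot(U_1\otimes\dots\otimes U_b)$$

can contain all functions of $\alpha$.

(a) Under the identity link, each $\theta_\ell$ is a sum of functions of single blocks. If $s<b$, every term in the expansion of $\prod_{\ell\in T}\theta_\ell$ is constant in some block. Hence $\lambda_1\otimes\dots\otimes\lambda_b$ is orthogonal to $W$.

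If $s\ge b$, let $\theta_i$ depend only on block $i$ and be nonconstant on $A$, for $i\le b$. Then $\theta_i\lambda_i$ is not proportional to $\lambda_i$, so $U_i+\theta_iU_i$ contains all functions of that block. The space $W$ contains the tensor product of these spaces.

(b) By Theorem 1 we may use the log link. Then $\theta_\ell=\prod_i a_{\ell i}$, where $a_{\ell i}$ is the exponential of an affine function of block $i$. Put $a_{Ti}=\prod_{\ell\in T}a_{\ell i}$. We have

$$W=\sum_T\bigotimes_{i=1}^bH_{Ti},\qquad H_{Ti}=(\lambda_i/a_{Ti})^\perp .$$

If $2^s\le b$, assign a set $T(i)$ to each block so that every $T$ is used. Then $\bigotimes_i(\lambda_i/a_{T(i)i})$ is orthogonal to $W$.

If $2^s\ge b+1$, choose distinct sets $T_0,\dots,T_b$. The values of the $a_{\ell i}$ on $A$ range over an open set. The vectors $1/a_{T_ki}$ on $A$ are thus $b+1$ distinct Laurent monomials evaluated at $m+1\ge b+1$ generic points, so they are independent. Hence the functions of block $i$ have a basis $v_{i0},v_{i1},\dots$ such that, for each $k\le b$, the hyperplane $H_{T_ki}$ is spanned by all basis vectors except $v_{ik}$. A product $v_{1k_1}\otimes\dots\otimes v_{bk_b}$ omits some index $k\in\{0,\dots,b\}$, and then lies in $\bigotimes_iH_{T_ki}$. So $W$ contains a basis.

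(c) Under any link, the $(m+1)^b$ rows of $M$ indexed by $A^b$ span at most $m^b2^s$ dimensions. This proves necessity.

For sufficiency, (4) lets us choose the cell probabilities freely. Every class is a separate cell of each comprehensive item. Give these items probabilities 0 and 1, which amounts to an arbitrary coloring of the classes with $2^s$ colors. Rows of different colors have disjoint supports. It therefore suffices to split the rows of the class-response matrix of all subtest items into $2^s$ independent sets. By Edmonds (1965), this is possible if every set $X$ of rows satisfies $|X|\le2^s\operatorname{rank}X$.

By Lemma 3, a rescaling of rows and a linear isomorphism turn the rows of one subtest into unit vectors $v_\gamma$ of the following form. Those indexed by $A$ are the vertices of a centered regular simplex in $\mathbb R^m$, and the others are orthonormal and orthogonal to $\mathbb R^m$. Then $\sum_\gamma v_\gamma v_\gamma^{\mathrm T}$ has largest eigenvalue $1+1/m$. For the tensor products $v_\alpha$, the corresponding eigenvalue is $(1+1/m)^b$. If $P$ is the orthogonal projection onto the span of $X$, then

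$$|X|\le\sum_\alpha\|Pv_\alpha\|^2\le(1+1/m)^b\operatorname{rank}X\le2^s\operatorname{rank}X.\qquad\square$$

*Proof of Corollary 3.* Take $q$ copies of $\Delta(2,2,1)$ on disjoint attributes. Under the probit link, the margins generically determine $B$, and $M$ is a Kronecker product of matrices of full row rank.

Under the logit link, the 25 rows indexed by $A^2$ in one copy have rank at most 24. This follows from the vector constructed in (b) and the proof of Lemma 1. After adding $u$ items, some $25^q$ rows therefore have rank at most $24^q2^u$, and local identifiability requires $2^u\ge(25/24)^q$. For the second assertion, use $\Delta(2,3,2)$ and the vector constructed in (a). □

## 5. Discussion

For a known sparsity pattern, the link can decide whether the class proportions are identifiable. Theorem 1 also transfers results between models. A proof of generic local identifiability for the identity link covers all links, and a proof of its failure for the probit link covers all links.

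The ordering concerns dimension and local identifiability. We have not proved a corresponding ordering for global identifiability of arbitrary patterns. We also do not know whether the link matters when every competing sparsity pattern is allowed, or when $\Delta$ is hierarchical. Finally, the logistic and normal distribution functions are numerically close after scaling, so a direction that only the probit link identifies may be poorly estimated in finite samples.

## Appendix A. Proof of Lemma 2

Let $\mathcal M$ be the field of meromorphic germs, with partial derivatives $D_1,\dots,D_k$. Let $\mathcal D$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb C$. Its elements $du$ are formal and obey only the algebraic rules of differentiation. We use these standard facts (see Ax 1971; Rosenlicht 1976).

- The span of $du_1,\dots,du_p$ has dimension $\operatorname{trdeg}\mathbb C(u_1,\dots,u_p)$.
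- Each derivation $D$ defines a linear functional $du\mapsto Du$ and a Lie derivative $L_D(f\,du)=(Df)\,du+f\,d(Du)$.
- There is an exterior derivative with $d(f\,du)=df\wedge du$.

Call a form *flat* if all the $L_{D_j}$ annihilate it. Flat forms that are dependent over $\mathcal M$ are dependent over $\mathbb C$. To see this, take a shortest relation with one coefficient equal to 1 and apply each $L_{D_j}$.

Put $y_i=\Phi(x_i)$ and $\phi_i=\Phi'(x_i)$, and define

$$\omega_i=dy_i-\phi_i\,dx_i,\qquad\eta_i=\frac{d\phi_i}{\phi_i}+x_i\,dx_i,\qquad\zeta_i=\omega_i-y_i\eta_i .$$

On the span of $dx$, $dw$, and $dy$, the map $du\mapsto(D_1u,\dots,D_ku)$ has rank at least $\nu$ and annihilates every $\omega_i$. It suffices to show that the $\omega_i$ are independent. We prove the stronger statement that the $\zeta_i$ are independent modulo $H=\sum_i\mathcal M\eta_i$.

*Step 1: identities.* For $D=D_j$, we have $Dy_i=\phi_iDx_i$ and $D\phi_i=-x_i\phi_iDx_i$. These give $L_D\eta_i=0$ and $L_D\omega_i=(Dy_i)\eta_i$. Hence $\eta_i$ and $\zeta_i$ are flat. Direct calculation also gives

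$$d\eta_i=0,\qquad d\zeta_i=\eta_i\wedge\zeta_i .$$

A nonconstant holomorphic germ $v$ has open image, so $v$ and $e^v$ are algebraically independent and $d(e^v)/e^v\ne dv$. Consequently $\eta_i\ne0$, and $\eta_i=\eta_j$ only if $x_i^2-x_j^2$ is constant.

*Step 2: reduction to a common $\eta$.* Suppose that the $\zeta_i$ are dependent modulo $H$. By flatness,

$$R=\Big\{c\in\mathbb C^n:\sum_ic_i\zeta_i\in H\Big\}$$

is nonzero. Also by flatness, for $c\in R$ the form $\sum_i c_i\zeta_i$ lies in $H_0=\sum_i\mathbb C\eta_i$. Its exterior derivative therefore vanishes:

$$\sum_ic_i\,\eta_i\wedge\zeta_i=0.\tag{6}$$

Choose a linear functional $\mu:H_0\to\mathbb C$ that separates the distinct forms among the $\eta_i$. A basis of $H_0$ is independent over $\mathcal M$, so $\mu$ extends $\mathcal M$-linearly to $\mathcal D$. Contracting (6) with $\mu$ gives

$$\sum_ic_i\mu(\eta_i)\zeta_i=\sum_ic_i\mu(\zeta_i)\eta_i\in H.$$

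Thus $R$ is invariant under $\operatorname{diag}(\mu(\eta_i))$ and contains an eigenvector $c$. On the support of $c$, all $\eta_i$ equal one form $\eta$. By (6) and flatness, $\sum_ic_i\zeta_i=c_0\eta$ for some $c_0\in\mathbb C$.

*Step 3: a contradiction.* Restrict all sums to the support of $c$, assume $c_1\neq0$, and write $z=x_1$. By Step 1, $x_i^2=z^2+\tau_i$ and $\phi_i=\kappa_i\phi_1$ for constants $\tau_i$ and $\kappa_i$. By hypothesis, $\tau_i\ne0$ for $i\ne1$. With $g=(c_0+\sum_ic_iy_i)/\phi_1$, the relation of Step 2 becomes

$$dg=\Big(zg+c_1+\sum_{i\ne1}c_i\kappa_i\frac z{x_i}\Big)dz .$$

Hence $g$ is algebraic over $\mathbb C(z)$, and its derivative with respect to $z$ is the expression in parentheses.

Apply the normalized trace from the finite extension generated by $g$ and the $x_i$ down to $\mathbb C(z)$. The trace commutes with $d/dz$. It annihilates $z/x_i$ for $i\neq1$, because $z^2+\tau_i$ is not a square in $\mathbb C(z)$. We obtain a rational function $\bar g$ with

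$$\bar g'=z\bar g+c_1 .$$

At a finite pole of $\bar g$, the left side would have a pole of higher order than the right side. So $\bar g$ is a polynomial. Comparing degrees gives $\bar g=0$, and then $c_1=0$, a contradiction. □

## Appendix B. Proof of Theorem 3

Let $\theta$ be the response probability of the comprehensive item. For generic $B$, the matrix $M$ lacks full row rank exactly when some $w\neq0$ has both $w$ and $\theta w$ in

$$(U_1\otimes U_2)^\perp=\{\lambda_1\otimes f+g\otimes\lambda_2\},$$

where $f$ and $g$ are arbitrary functions of one block.

For $\gamma'\notin A$, both $w(\cdot,\gamma')$ and $\theta(\cdot,\gamma')w(\cdot,\gamma')$ are multiples of $\lambda_1$. Generically $\theta(\cdot,\gamma')$ is nonconstant on $A$, so $w(\cdot,\gamma')=0$. By symmetry, $w$ is supported on $A\times A$.

There we can write $w=h\cdot(\lambda_1\otimes\lambda_2)$ and $\theta=\Psi(u_i+v_k)$, where $0\le i,k\le4$ and the nodes $u_i,v_k$ range over an open set. Call an array *additive* if it is a function of $i$ plus a function of $k$. Rank deficiency is then equivalent to

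$$\text{there is an additive }h\ne0\text{ such that }\Psi(u_i+v_k)\,h_{ik}\text{ is additive.}\tag{7}$$

This real linear system has a nonzero real solution if it has a nonzero complex one. Property (7) is invariant under Möbius transformations of $\Psi$: replace $h$ by $(p'\Psi+q')h$.

*Constant Schwarzian.* In this case $\Psi$ is locally a complex Möbius transformation of $x$ or of $e^{cx}$, for some $c\in\mathbb C$. Then (7) holds with $h=1$ or $h=e^{-cu_i}$, respectively. Hence $\rho_\Psi<2^K$.

*Nonconstant Schwarzian.* Choose a point where $(\mathcal S\Psi)'\ne0$ and translate it to 0. Möbius transformations preserve $\mathcal S\Psi$, so we may assume that

$$\Psi(x)=x+\psi_3x^3+\psi_4x^4+\psi_5x^5+\cdots,\qquad24\psi_4=(\mathcal S\Psi)'(0)\ne0 .$$

For distinct nodes, write $h$ in Newton form,

$$h=h_0+\sum_{p=1}^4g_p\prod_{i<p}(u-u_i)+\sum_{p=1}^4f_p\prod_{k<p}(v-v_k).$$

Additivity of $\Psi(u+v)h$ forces its mixed divided differences of orders $(i,k)$ to vanish for $1\le i,k\le4$. These are 16 linear equations in 9 unknowns. As the nodes tend to 0, they converge to the equations stating that the coefficients of $u^iv^k$ vanish in

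$$\Psi(u+v)\Big(h_0+\sum_pg_pu^p+\sum_pf_pv^p\Big).$$

Five of these coefficients are

$$\begin{aligned}
uv&:\quad g_1+f_1,\\
uv^2&:\quad 3\psi_3h_0+f_2,\\
u^2v&:\quad 3\psi_3h_0+g_2,\\
u^2v^2&:\quad 6\psi_4h_0+3\psi_3(g_1+f_1),\\
u^2v^3&:\quad 10\psi_5h_0+\psi_4(4g_1+6f_1)+\psi_3(g_2+3f_2).
\end{aligned}$$

The first four give $h_0=f_2=g_2=0$. The first and fifth then give $f_1=g_1=0$. The coefficients of $uv^3$, $uv^4$, $u^3v$, and $u^4v$ now give $f_3=f_4=g_3=g_4=0$. The limiting system thus has rank 9, and so does the system for all distinct nodes near 0. Hence (7) fails on an open set, and $\rho_\Psi=2^K$. Proposition 1 completes the proof of the first assertion.

Finally, let $\Psi$ be a distribution function on $\mathbb R$ with $\mathcal S\Psi\equiv\sigma$. The function $z=(\Psi')^{-1/2}$ satisfies $z''=-\sigma z/2$. It is positive, and $z^{-2}$ is integrable. This forces $\sigma<0$ and $z\propto\cosh\{c(x-x_0)\}$, so $\Psi'$ is a logistic density. Conversely, every logistic distribution function has constant Schwarzian. □

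## Appendix C. Proof of Corollary 2

Put $N=2^K$. Every cell is a single class, so $E$ consists of sets of classes $E_1,\dots,E_J$, one for each item. Write $V=\bigoplus_jV_j$ and $w_j=\dim V_j/N$.

Since $\Delta$ is hierarchical, $V_j$ is invariant under each flip $\alpha_k\mapsto1-\alpha_k$. The orthogonal projection onto $V_j$ therefore has constant diagonal $w_j$. The projection onto a subspace of $V_j$ supported on $E_j$ then has trace at most $w_j|E_j|$. Hence

$$|\Delta|-e(E)\ge\sum_jw_j(N-|E_j|).\tag{8}$$

To bound $r(E)$, we use Hamming codes, as in Catalisano et al. (2005) and Cueto et al. (2010). Let $n=\min(J,2^{J-K}-1)$, and let $T$ be any set of $n$ items. Choose a $(J-K)\times J$ matrix over $\mathbb F_2$ whose columns in $T$ are distinct and nonzero. Its kernel has at least $N$ words. Use $N$ of them as the vectors $(\theta_{j,\alpha})_j$, and set every $\pi_\alpha=1$.

The derivative of $F$ with respect to $\pi_\alpha$ is now the indicator of the word of $\alpha$. Up to sign, the derivative with respect to $\theta_{j,\alpha}$ is the difference between the indicators of that word and of its neighbor in direction $j$. All these words and their neighbors in directions $j\in T$ are distinct. Therefore

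$$r(E)\ge N+\sum_{j\in T}|E_j|.$$

Let $\kappa=\min(1,n/\sum_jw_j)$. The weights $\kappa w_j$ lie in $[0,1]$ and sum to at most $n$. Taking for $T$ the $n$ items with largest $|E_j|$ gives $r(E)\ge N+\kappa\sum_jw_j|E_j|$. Together with (8), this yields

$$r(E)+|\Delta|-e(E)\ge N+\kappa|\Delta|=\min(N+|\Delta|,\,2^J).$$

By (3), $d_{\rm probit}+1$ is at least this number. It cannot be larger, because $G_\Phi$ has $N+|\Delta|$ arguments and $2^J$ coordinates. □
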